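# A Sharp Lower Error Bound for Q-Step Methods on Convex Gradient Systems, and Exact Order Conditions for Scalar Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Local convergence theorems that use only the first derivative usually bound the error from above. We bound it from below, under hypotheses of the same kind, for the q-step method of Argyros and George with the frozen Newton predictor of order $p$. The bound holds for each individual equation in a Hilbert space whose derivative is self-adjoint, positive definite and center-Lipschitz, and its constant is optimal. For such equations, the stated order $p+2q$ can occur only where Newton's method already has order $2+q/(p+q-1)$.

Doubling the auxiliary Newton step is known to give order $p+2q$ for smooth operators. For a real $C^1$ function with nonvanishing derivative, we prove that the doubled method has this order locally uniformly in the solution exactly when $F''$ exists and $|F''|^{(p-1)/q}F''$ is locally Lipschitz. This condition is also sufficient in Banach spaces. For $p=2$ and convex gradient systems with an invertible Hölder derivative, the least smoothness compatible with this uniform order is $C^{2,q/(q+1)}$.

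***Keywords*:** multi-step method, lower error bound, order of convergence, center-Lipschitz condition, Hilbert space

## 1. Introduction

A multi-step method reuses its derivatives in several substeps, in the expectation that each substep raises the order. To judge such a method, one needs to know on which equations this gain really occurs. We consider

$$F(x)=b, \tag{1}$$

where $F:D\subseteq B_1\to B_2$ is continuously Fréchet differentiable, $B_1,B_2$ are real Banach spaces, and $D$ is open and convex. Fix integers $p\ge2$, $q\ge1$, put $N=p+q-1$, and let $a\in\{1,2\}$. One iteration takes $x=x_n$ to $x_{n+1}=z_N$ by

$$
\begin{aligned}
z_0&=x,\qquad y=x-aF'(x)^{-1}(F(x)-b),\\
z_{i+1}&=z_i-F'(x)^{-1}(F(z_i)-b), &&0\le i\le p-2,\\
z_{i+1}&=z_i-\tfrac12\big(F'(x)^{-1}+F'(y)^{-1}\big)(F(z_i)-b), &&p-1\le i\le N-1.
\end{aligned}\tag{2}
$$

For $a=1$ this is the method of Argyros and George [1], with Traub's frozen Newton method of order $p$ [10] as the predictor. They prove convergence from conditions on $F'$ alone, and quote the order $p+2q$ from Xiao and Yin [13]. In the Xiao–Yin construction, however, the weights of the two inverses depend on $a$, and equal weights correspond to $a=2$. We therefore treat both values.

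Most earlier results give sufficient conditions for convergence or for a given order. They use the first derivative [1, 7, 9] or higher derivatives [6, 13]. The classical way to show that an order is not exceeded is to compute a nonzero Taylor coefficient [8, 10], which again needs higher derivatives. Other negative results concern the worst case over a class of functions. These include the recent order barriers of Colbrook [4] and Castro Marín [3], and Tsang's converse for quadrature [12]. They do not identify the individual equations on which an order is attained. Berger and Hill [2] study a different inverse question, namely which maps are Newton maps.

We obtain three results.

1. For $a=1$, Theorem 2.2 gives a lower error bound with an optimal constant at a single solution of a convex gradient system. It suffices that $F'$ be invertible and center-Lipschitz there. No second derivative and no uniformity in $b$ are assumed. In this class, an order above $p+q$ at every solution forces $F$ to be affine.
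2. For $a=2$ and scalar $C^1$ equations with $F'\ne0$, Theorem 2.4 characterizes each locally uniform order in $(p+q,p+2q]$. The condition is nonlinear, and for order $p+2q$ no linear function space can replace it. It is sufficient in all Banach spaces and does not require a third derivative.
3. For $a=p=2$ and convex gradient systems with an invertible Hölder derivative, Theorem 2.6 finds the least smoothness compatible with these orders.

The proofs use the classical monotonicity of the ratios $\|A^{j+1}v\|/\|A^jv\|$ in the power method, and a comparison argument of the kind used for elliptic equations. The exponent in our second and third results is familiar from the degenerate equation $|\nabla u|^\kappa\Delta u=f$; see Imbert and Silvestre [5].

Section 2 gives the statements and proofs. Section 3 applies them to examples and shows the role of the hypotheses.

## 2. Local convergence analysis

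Write $\Phi_a(x,s)$ for the point $z_N$ in (2) when $b=F(s)$. The method has *order $\rho$ at $s$* if

$$\|\Phi_a(x,s)-s\|\le C\|x-s\|^\rho \tag{3}$$

for all $x$ near $s$. It has *locally uniform order $\rho$* if every point of $D$ has a neighborhood in which (3) holds for all $x,s$ with one constant. Thus "order $\rho$" means order at least $\rho$. The letter $C$ denotes constants that may change from line to line. Put

$$\kappa=\frac{p-1}{q},\qquad \alpha=\frac1{1+\kappa}=\frac qN,\qquad \Theta(P)=\|P\|^\kappa P .$$

For a given $s\in D$ define

$$G(h)=F'(s)^{-1}(F(s+h)-F(s)),\qquad K(h)=G'(h)-I,$$

$$\bar K(h)=\int_0^1K(th)\,dt,\qquad A(h)=I-G'(h)^{-1}=(I+K(h))^{-1}K(h).$$

Then $G(h)=h+\bar K(h)h$. We use the following conditions.

**(C₁)** $F$ is continuously Fréchet differentiable, and $F'(x)$ has a bounded inverse for each $x\in D$.

**(C₂)** $B_1=B_2$ is a Hilbert space, and each $F'(x)$ is self-adjoint and positive definite.

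**(C₃)** At the solution $s$ under consideration, $\|K(h)\|\le w_0(\|h\|)$ for small $h$, where $w_0$ is nondecreasing.

**(C₄)** $F\in C^2$, and $\Theta(F'')$ is locally Hölder continuous with a given exponent $\theta\in(0,1]$.

Condition (C₃) is the center condition (A₆) of [1]. Under (C₂), $F$ is the gradient of a convex function. In that case we use the equivalent inner product $(F'(s)\cdot,\cdot)$, denoted $\langle\cdot,\cdot\rangle$, and its norm. The operators $K(h)$, $\bar K(h)$ and $A(h)$ are self-adjoint for this inner product. A scalar equation satisfying (C₁) also satisfies (C₂), after a change of sign if necessary.

Let $h=x-s$, $r=\|h\|$ and $e_i=z_i-s$. Then $\eta:=y-s=(1-a)h+ae_1$, and (2) becomes

$$e_{i+1}=W_ie_i,\qquad W_i=A_i-(I-A_i)\bar K(e_i). \tag{4}$$

Here $A_i=A(h)$ for $i\le p-2$, and $A_i=\frac12(A(h)+A(\eta))$ otherwise. In particular, the Newton error is

$$e_1=(I+K(h))^{-1}\big(K(h)-\bar K(h)\big)h. \tag{5}$$

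Under (C₁), when $x$ and $s$ are close to a given point, $\Phi_a$ is defined and continuous, $\|W_i\|\le\frac12$, and $\|\eta\|\le2r$. For $a=1$, (C₃) and (4) give the upper bound

$$\|e_N\|\le C\,w_0(r)^N r. \tag{6}$$

The lower bound rests on two observations.

**Lemma 2.1** The following statements hold in a real Hilbert space.

(i) Let $A$ be bounded and self-adjoint, and let $\xi_1\ne0$. Suppose that $\xi_{i+1}=\tau_i(A\xi_i+d_i)$ for $1\le i\le n$, where $\tau_i>0$ and $\|d_i\|\le\varepsilon\|\xi_i\|$. If $\mu:=\|A\xi_1\|/\|\xi_1\|>2n\varepsilon$, then

$$\|\xi_{n+1}\|\ge\tau_1\cdots\tau_n(\mu-2n\varepsilon)^n\|\xi_1\|.$$

(ii) Let $v$ be a curve, continuous on $[0,r_0]$ and $C^1$ on $(0,r_0]$, with $v(0)=0$. Put $T(r)=rv'(r)$. If $\|v(r_0)\|>\nu r_0^\beta$ with $\nu,\beta>0$, then at some $r\in(0,r_0)$,

$$\|T\|>\beta\nu r^\beta,\qquad \langle v,T\rangle>\beta\nu^2r^{2\beta}.$$

**Proof.** (i) Put $\mu_i=\|A\xi_i\|/\|\xi_i\|$ and $\zeta=A\xi_i+d_i$. Then $\|\zeta\|\ge(\mu_i-\varepsilon)\|\xi_i\|$, and

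$$\|A\zeta\|\,\|\xi_i\|\ge\langle\zeta,A\xi_i\rangle=\|\zeta\|^2-\langle\zeta,d_i\rangle\ge(\mu_i-2\varepsilon)\|\zeta\|\,\|\xi_i\|.$$

By induction, the vectors are nonzero and $\mu_{i+1}\ge\mu_i-2\varepsilon$. Multiplying the bounds for $\|\xi_{i+1}\|/\|\xi_i\|$ proves (i).

(ii) Apply the mean value theorem to $\|v(r)\|-\nu r^\beta$ between its last zero and $r_0$. This gives a point where the function and its derivative are both positive. At that point $\|v\|>\nu r^\beta$ and $\langle v,T\rangle/\|v\|>\beta\nu r^\beta$, which imply both inequalities. ∎

We now bound the error from below in terms of the deviation of $F$ from its linearization.

**Theorem 2.2** Let $a=1$ and $\beta>0$. Suppose that (C₁)–(C₃) hold with $w_0(t)=o(t^{\beta/(1+\beta)})$ as $t\to0$. Define, with values in $[0,\infty]$,

$$\nu_\beta=\limsup_{h\to0}\frac{\|G(h)-h\|}{\|h\|^{1+\beta}},\qquad E_\beta=\limsup_{h\to0}\frac{\|\Phi_1(s+h,s)-s\|}{\|h\|^{1+N\beta}}.$$

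Let $c_\beta=1+\beta$ for $\beta\ge1$, and $c_\beta=2\sqrt\beta$ for $\beta<1$. Then

$$E_\beta\ \ge\ 2^{-q}\,\beta\,c_\beta^{\,N-1}\,\nu_\beta^{\,N}. \tag{7}$$

For $\beta\ge1$ the constant is best possible. Moreover, if $E_\beta<\infty$, then $K(h)h$ and the Newton error $e_1$ are $O(\|h\|^{1+\beta})$.

A center-Lipschitz condition $w_0(t)=L_0t$ is admissible for every $\beta$. For $\beta=1$, (7) reads $E_1\ge2^{p-2}\nu_1^{p+q-1}$.

**Proof.** Write $h=ru$ with $\|u\|=1$, and put

$$v=\bar K(ru)u=\frac{G(ru)-ru}{r},\qquad T=r\frac{dv}{dr}=\big(K(h)-\bar K(h)\big)u .$$

Thus $K(h)u=v+T$. If $T\ne0$, self-adjointness gives

$$\frac{\|K(h)T\|}{\|T\|}\ge\frac{\langle T,K(h)u\rangle}{\|T\|}=\|T\|+\frac{\langle v,T\rangle}{\|T\|}=:\lambda. \tag{8}$$

Consider a sequence $h\to0$ along which $\|T\|\ge cr^\beta$ and $\lambda\ge\|T\|/2$, with $c>0$ fixed. We claim that along it

$$\|e_N\|\ge(1-o(1))\,2^{-q}\,r\|T\|\,\lambda^{N-1}. \tag{9}$$

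By (5), $e_1=r(I+K(h))^{-1}T$ and $A(h)e_1=r(I+K(h))^{-2}K(h)T$. Hence

$$\|e_1\|=(1+o(1))r\|T\|,\qquad \frac{\|A(h)e_1\|}{\|e_1\|}\ge(1-o(1))\lambda .$$

For $i\ge1$ we have $\|e_i\|\le\|e_1\|$, and $\eta=e_1$. For small $r$, (4) therefore takes the form

$$e_{i+1}=\tau_i\big(A(h)e_i+d_i\big),\qquad \|d_i\|\le\varepsilon\|e_i\|,\qquad \varepsilon=6w_0(\|e_1\|),$$

where $\tau_i=\frac12$ in the $q$ corrector steps and $\tau_i=1$ otherwise. Since $r\le C\|T\|^{1/\beta}$, we have $\|e_1\|\le C\|T\|^{(1+\beta)/\beta}$. The assumption on $w_0$ gives $\varepsilon=o(\|T\|)=o(\lambda)$. Lemma 2.1(i) now proves (9).

There is nothing to prove in (7) if $\nu_\beta=0$. Otherwise let $0<\nu<\nu_\beta$. There are arbitrarily small $r_0$, with corresponding directions $u$, for which $\|v(r_0)\|>\nu r_0^\beta$. Lemma 2.1(ii) supplies a sequence $h\to0$ with $\|T\|>\beta\nu r^\beta$, $\lambda\ge\|T\|$, and

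$$\lambda\ge\nu r^\beta\min_{t\ge\beta}\Big(t+\frac\beta t\Big)=c_\beta\nu r^\beta .$$

Insert these bounds in (9) and let $\nu\uparrow\nu_\beta$. This proves (7).

Suppose that $E_\beta<\infty$. By (7), $v=O(r^\beta)$ uniformly in $u$. If $\|T\|/r^\beta\to\infty$ along some sequence $h\to0$, then eventually $\lambda\ge\|T\|-\|v\|\ge\|T\|/2$, and (9) gives $E_\beta=\infty$. Hence $T=O(r^\beta)$. The bounds on $K(h)h$ and $e_1$ follow.

Finally, take $F(t)=t+\nu t|t|^\beta$ with $\nu>0$, and $s=0$. Then $\nu_\beta=\nu$ and $e_1\sim\beta\nu r^\beta h$. Also $W_i\sim\tau_i(1+\beta)\nu r^\beta$ for $i\ge1$. Thus (7) is an equality when $\beta\ge1$. ∎

**Corollary 2.3** Let $a=1$, and suppose that (C₁) and (C₂) hold.

(i) Suppose that (C₃) holds with $w_0(t)=O(t^{2/3})$. If method (2) has order $p+2q$ at $s$, then Newton's method has order $2+\alpha$ at $s$.

(ii) Suppose that at every $s\in D$, (C₃) holds with $w_0(t)=o(\sqrt t)$ and $\Phi_1(x,s)-s=o(\|x-s\|^{p+q})$. No uniformity in $s$ is required. Then $F$ is affine.

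(iii) Let $B_1=B_2=\mathbb R$, and suppose that (C₃) holds with $w_0(t)=O(t^\gamma)$ for some $\gamma>0$. For each $\beta>0$, method (2) has order $1+N\beta$ at $s$ if and only if $F'(s+h)-F'(s)=O(|h|^\beta)$.

**Proof.** (i) Apply Theorem 2.2 with $\beta=1+\alpha<2$, for which $1+N\beta=p+2q$.

(ii) By (7), $\nu_1=0$ at every point. Hence $F(s+h)+F(s-h)-2F(s)=o(\|h\|^2)$. Schwarz's theorem [14] states that a continuous real function on an interval is affine if its second symmetric derivative vanishes everywhere. Apply it to each scalar component of $F$ on each segment in $D$.

(iii) Sufficiency follows from (6). For necessity, suppose that $K(h)=O(|h|^\gamma)$ with $\gamma<\beta$, and put $\gamma'=\min\{\beta,\gamma+\gamma^2\}$. Then $\gamma>\gamma'/(1+\gamma')$. Theorem 2.2 gives $K(h)h=O(|h|^{1+\gamma'})$, so $K(h)=O(|h|^{\gamma'})$. Finitely many repetitions reach $\beta$. ∎

We turn to $a=2$. Now $y$ is close to the reflection of $x$ in the solution, so the linear terms in the two inverses cancel.

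**Theorem 2.4** Let $a=2$ and $0<\theta\le1$, and suppose that (C₁) holds.

(i) If (C₄) holds, then method (2) has locally uniform order $p+q+\theta q$.

(ii) If $B_1=B_2=\mathbb R$ and method (2) has locally uniform order $p+q+\theta q$, then (C₄) holds.

**Proof.** (i) In a normed space, $\|P\|\ge\|Q\|$ implies

$$\|P\|^\kappa\|P-Q\|\le\|\Theta(P)-\Theta(Q)\|+(\|P\|^\kappa-\|Q\|^\kappa)\|Q\|\le2\|\Theta(P)-\Theta(Q)\|. \tag{10}$$

Put $\delta=\sup_{\|k\|\le2r}\|F''(s+k)-F''(s)\|$ and $M=\|F''(s)\|+\delta$. By (10) and (C₄), $M^\kappa\delta\le Cr^\theta$.

For $i\le p-2$, (4) gives $\|W_i\|\le CMr$. Hence $e_i=O(r^2)$ for $i\ge1$, and $\eta=-h+O(r^2)$. For $i\ge p-1$ it follows that

$$W_i=\tfrac12\big(K(h)+K(-h)\big)+O(r^2)=O(\delta r+r^2).$$

Therefore $\|e_N\|\le Cr^{p+q}\big(M^\kappa(\delta+r)\big)^q\le Cr^{p+q+\theta q}$, locally uniformly in $s$.

(ii) Write $g=F'$. Multiplying $F$ by a nonzero constant does not change the method. We may therefore work on a compact interval $V$ around a given point, of length at most $1$, on which $|g-1|\le1/200$ and (3) holds with $\rho=1+N+\theta q$.

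For a compact interval $J\subseteq V$ of length $d>0$, let $\ell$ be the affine function that agrees with $g$ at its endpoints. Let $m=m(J)$ be the slope of $\ell$, and let $\omega$ be the oscillation of $g$ on $J$. Then $|m|d\le\omega\le1/100$. Let $J^*$ be the closed middle three-fifths of $J$, and put

$$\psi_m(d)=\min\{d^{\theta\alpha},\,|m|^{-\kappa}d^\theta\},$$

where the second entry is infinite if $m=0$.

*Step 1: the graph lies on one side of its chord.* Suppose that $\sigma(\ell-g)\ge0$ on $J$ for a sign $\sigma$. We show that

$$\Delta:=\min_{J^*}\sigma(\ell-g)\le5|m|d\omega+Cd\,\psi_m(d). \tag{11}$$

Let $x$ be an endpoint at which $\sigma\ell$ is largest, $y$ the other endpoint, and $c$ the midpoint. Since $|g-1|\le1/200$, there is $s\in J$ with $F(s)=F(x)+g(x)(c-x)$. Run (2) from $x$ with $b=F(s)$. Then $z_1=c$, and the auxiliary point is exactly $y$.

Let $\bar g_i$ be the mean of $g$ between $s$ and $z_i$. Then $W_i=1-\bar g_i/g_i$, where $g_i=g(x)$ in the predictor steps. In the corrector steps, $g_i$ is the harmonic mean of $g(x)$ and $g(y)$:

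$$g_i=\ell(c)-\frac{(md)^2}{4\ell(c)}.$$

As long as $z_i\in J$, we have $|W_i|\le2\omega$. By induction, $s$ and all $z_i$ with $i\ge1$ lie within $4\omega d$ of $c$. They belong to $J^*$, and so does at least half of the segment from $x$ to $s$.

For $t\in J$,

$$\sigma(g(x)-g(t))=|m||t-x|+\sigma(\ell-g)(t).$$

This is nonnegative on $J$ and at least $|m|d/5+\Delta$ on $J^*$. Thus every predictor step has $|W_i|\ge(|m|d+\Delta)/11$. In every corrector step,

$$\sigma(g_i-\bar g_i)\ge\Delta-4|m|d\omega-(md)^2\ge\Delta-5|m|d\omega.$$

Hence $|W_i|\ge\Delta'/2$ there, where $\Delta'=\max\{\Delta-5|m|d\omega,0\}$. Now (3) yields

$$(|m|d+\Delta)^{p-1}(\Delta')^q\le Cd^{N+\theta q}.$$

The first bracket is at least $\Delta'$ and at least $|m|d$. These two bounds give $\Delta'\le Cd\,\psi_m(d)$, which proves (11).

*Step 2: arbitrary intervals.* Let $E=\max_J|\ell-g|$. If $E>0$, choose a sign $\sigma$ and a point $t_0$ such that $\chi=\sigma(\ell-g)$ satisfies $\chi(t_0)=E$. For $0\le\lambda<E$, let $J_\lambda$ be the closure of the component of $\{t\in J:\chi(t)>\lambda\}$ containing $t_0$. The chord of $g$ on $J_\lambda$ is $\ell-\sigma\lambda$. Step 1 therefore applies to $J_\lambda$, with the same slope $m$.

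Set $\lambda_0=0$ and, while $\lambda_k<E$, set $\lambda_{k+1}=\min_{J_{\lambda_k}^*}\chi$. Each new component omits a point in the middle three-fifths of the preceding interval. Hence $|J_{\lambda_k}|\le(4/5)^kd$. Either some $\lambda_k$ equals $E$, or the intervals shrink to $t_0$ and $\lambda_k\to E$. Summing the bounds (11) for $\lambda_{k+1}-\lambda_k$, we get

$$E\le25|m|d\omega+Cd\,\psi_m(d).$$

Since $\omega\le|m|d+2E$ and $|m|d\le1/100$, it follows that $E\le50(md)^2+Cd\,\psi_m(d)$. For $J'\subseteq J$ with $|J'|\ge d/2$, we conclude that

$$|m(J')-m(J)|\le4E/d\le200m^2d+C\psi_m(d). \tag{12}$$

*Step 3: the slopes are bounded.* Choose $0<d_0\le|V|$ such that $\omega\le1/800$ whenever $d\le d_0$. Let $M_k$ be the supremum of $|m(J)|$ over $2^{-k}d_0\le|J|\le d_0$. By (12), $M_{k+1}\le\frac54M_k+C$, so $M_k\le C(5/4)^k$. Substituting this in (12) gives

$$M_{k+1}\le M_k+C(25/32)^k+C2^{-k\theta\alpha}.$$

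Thus all slopes are bounded.

*Step 4: the slopes converge.* By Step 3, the right side of (12) is at most $C\psi$, where $\psi=\psi_m(d)$. Consequently

$$|\Theta(m(J'))-\Theta(m(J))|\le C(|m|+\psi)^\kappa\psi\le Cd^\theta. \tag{13}$$

Any subinterval $J'\subseteq J$ is reached through nested intervals of lengths $d,d/2,d/4,\dots$, with a last ratio of at least $\frac12$. By summation, the bound $Cd^\theta$ in (13) holds for all $J'\subseteq J$.

Since $\Theta$ is a homeomorphism of $\mathbb R$, the difference quotients of $g$ converge at every point. Moreover, $|\Theta(g'(t))-\Theta(m(J))|\le C|J|^\theta$ for $t\in J$. Applying this at both endpoints of $J$ proves (C₄). ∎

Part of this conclusion survives without uniformity.

**Corollary 2.5** Let $a=2$ and $B_1=B_2=\mathbb R$, and suppose that (C₁) holds. If there is no interval on which $F$ has a Lipschitz second derivative, then the points at which method (2) has order $p+2q$ form a set of first category.

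**Proof.** On a small compact interval $V$, these points are covered by the closed sets

$$\{s\in V:\ |\Phi_2(x,s)-s|\le n|x-s|^{p+2q}\ \text{for all }x\in V\},\qquad n\in\mathbb N.$$

If one of them had interior points, Theorem 2.4 would make $\Theta(F'')$ Lipschitz on an interval. Then $F''$ would either vanish on that interval or be Lipschitz near a point where it is nonzero. Both cases are excluded. ∎

For systems, (C₄) is not necessary (Example 3.3). When $p=2$, the Hölder exponent that it implies is still necessary for convex gradient systems.

**Theorem 2.6** Let $a=p=2$ and $0<\theta\le1$. Suppose that (C₁) and (C₂) hold and that $F'$ is locally Hölder continuous with some positive exponent. If method (2) has locally uniform order $2+q+\theta q$, then $F\in C^2$, and $F''$ is locally Hölder continuous with exponent $\theta q/(q+1)$. This exponent is best possible.

**Proof.** Here $N=q+1$, and the assumed order is $1+N\beta$ with $\beta=1+\theta\alpha<2$. Suppose that $F'$ is locally of class $C^\gamma$, where $0<\gamma<\beta$ and $\gamma\ne1$. For $\gamma>1$, this means that $F''$ is Hölder continuous with exponent $\gamma-1$. We shall increase $\gamma$. All estimates below are locally uniform in $s$, and the norms attached to nearby points $s$ are uniformly equivalent.

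Put $S=\frac12(K(h)+K(-h))$ and $\bar S=\frac12(\bar K(h)+\bar K(-h))$. Let $\delta=\gamma^2$ if $\gamma<1$, and $\delta=2-\gamma$ if $\gamma>1$. We claim that

$$e_N(h)-e_N(-h)=2S^q(S-\bar S)h+O(r^{1+N\gamma+\delta}). \tag{14}$$

In both cases $S$ and $\bar S$ are $O(r^\gamma)$.

Let $\gamma<1$. Then $e_i=O(r^{1+\gamma})$ for $i\ge1$, and $\eta=-h+O(r^{1+\gamma})$. Hence $W_i=S+O(r^{\gamma+\gamma^2})$ for $i\ge1$. Also $e_1=(K(h)-\bar K(h))h+O(r^{1+2\gamma})$. Multiplication gives (14).

Let $\gamma>1$, and put $Q=K'(0)$ and $\xi=\frac12(Qh)h$. Then

$$e_1=\xi+O(r^{1+\gamma}),\qquad K(\eta)=K(-h)+2Q\xi+O(r^{1+\gamma}).$$

Using $A=K-K^2+O(\|K\|^3)$, we obtain for $i\ge1$

$$A_i=S+Q\xi-(Qh)^2+O(r^{1+\gamma}).$$

Further, $\bar K(e_1)=\frac12Q\xi+O(r^{1+\gamma})$, and $\bar K(e_i)=O(r^{2+\gamma})$ for $i\ge2$. Thus $W_i=S+R_i+O(r^{1+\gamma})$ for $i\ge1$, where $R_i=O(r^2)$ is even in $h$. The product $P=(S+R_q)\cdots(S+R_1)$ is also even in $h$, and

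$$P=S^q+O(r^{(q-1)\gamma+2}),\qquad e_N=Pe_1+O(r^{q\gamma+3}).$$

By (5), $e_1(h)-e_1(-h)=2(S-\bar S)h+O(r^3)$. This proves (14), since $q\gamma+3=1+N\gamma+\delta$.

Set $\gamma'=\min\{\beta,\gamma+\delta/N\}$. If this equals $1$, use $\gamma+\delta/(2N)$ instead. For $h=ru$ with $\|u\|=1$, put $v=\bar Su$ and $T=r\,dv/dr=(S-\bar S)u$. By (14) and the assumed order,

$$\|S^qT\|\le C_1r^{N\gamma'}. \tag{15}$$

Whenever $\langle v,T\rangle>0$, we have $\|ST\|\ge\langle T,Su\rangle\ge\|T\|^2$. Lemma 2.1(i) with $\varepsilon=0$ then gives $\|S^qT\|\ge\|T\|^N$. By Lemma 2.1(ii) and (15), $\|v\|$ cannot exceed $C_1^{1/N}r^{\gamma'}/\gamma'$. In terms of $F$, this says

$$F(s+h)-F(s-h)-2F'(s)h=O(r^{1+\gamma'}).$$

Replace $h$ by $3h$ and subtract three times the original relation:

$$F(s+3h)-3F(s+h)+3F(s-h)-F(s-3h)=O(r^{1+\gamma'}). \tag{16}$$

We use the classical characterization of Hölder spaces by differences [11, Section 1.11]. Let $1<\sigma<3$, $\sigma\ne2$, and let $\phi$ be continuous on a ball of radius $R$ in $\mathbb R^k$. Suppose that $|\phi|\le M$ and that all third differences with step $h$ inside the ball are bounded by $M|h|^\sigma$. Then the $C^\sigma$ norm of $\phi$ on the concentric ball of radius $R/2$ is at most $C(k,R,\sigma)M$.

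Apply this with $\sigma=1+\gamma'$ to the components of $F$ along unit vectors, restricted to central sections of dimension at most four of a small ball. The resulting bounds do not depend on the section or the component. If $\gamma'<1$, they show that $F'\in C^{\gamma'}$. If $\gamma'>1$, they show that the second directional derivatives form a bounded bilinear operator, Hölder continuous in operator norm with exponent $\gamma'-1$. Integration along segments identifies this operator with $F''$. Thus $F'\in C^{\gamma'}$ in both cases.

The increments $\gamma'-\gamma$ stay bounded away from zero until $\beta$ is reached. Hence finitely many repetitions give $F'\in C^\beta$.

For sharpness, the function $F(t)=t+|t|^{2+\theta\alpha}$ satisfies (C₄) near $0$, and $F''$ has no Hölder exponent larger than $\theta\alpha$. ∎

**Remark 2.7** These restrictions come from the averaging. If $a=1$ and the correctors use $F'(y)^{-1}$ alone, then (4) gives order $p+2q$ under a center-Lipschitz condition. Also, (3) concerns all nearby starting points, so the computational order along a particular orbit may be larger. We have not determined whether the assumption on $w_0$ in Theorem 2.2 can be removed, or whether Theorem 2.6 extends to $p\ge3$.

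## 3. Numerical examples

The constants and orders below are obtained exactly from the preceding results.

**Example 3.1** The first test problem of [1] is

$$F(x)=\Big(\mathrm e^{x_1}-1,\ \tfrac{\mathrm e-1}{2}x_2^2+x_2,\ x_3\Big)^T,\qquad s=0 .$$

Its derivative is diagonal, $F'(0)=I$, and $\nu_1=(\mathrm e-1)/2$. For $a=1$, Theorem 2.2 gives

$$\limsup_{x\to0}\frac{\|\Phi_1(x,0)\|}{\|x\|^{p+q}}\ge2^{p-2}\Big(\frac{\mathrm e-1}{2}\Big)^{p+q-1}.$$

Applying (4) to each coordinate shows that equality holds. The order is therefore exactly $p+q$. For $a=2$, Theorem 2.4 gives order $p+2q$.

**Example 3.2** Let $a=2$. Adding a linear term to the third test function of [1], consider near $0$

$$F(t)=t+t^3\log t^2+t^5-t^4,\qquad F(0)=0 .$$

The third derivative is unbounded. However, the derivative of $\Theta(F'')$ is $O(|t|^\kappa|\log|t||^{1+\kappa})$, so the method has locally uniform order $p+2q$. The same is true for the function $t+t^2$.

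The sum of these two functions has second derivative $2+6t\log t^2+O(t)$. It satisfies (C₄) for every $\theta<1$, but not for $\theta=1$. By Theorem 2.4, the sum has every locally uniform order below $p+2q$, but not $p+2q$ itself. Hence no linear smoothness space describes the functions that attain this order.

**Example 3.3** Let $a=2$, let $D$ be the open ball of radius $1/10$ about $0$ in $\ell^2$, and define

$$F(x)=(f(x_j))_{j\ge1},\qquad f(t)=t+|t|^{2+\alpha}.$$

Conditions (C₁) and (C₂) hold, and the method acts on each coordinate separately. Theorem 2.4(i), applied to $f$, and compactness give $|(e_N)_j|\le C|h_j|^{p+2q}$ for small $h$, uniformly in $j$ and $s$. Thus the method has locally uniform order $p+2q$.

On the other hand, $s_j\to0$ for every $s\in D$. Perturbing the $j$-th coordinate and letting $j\to\infty$, we find for small $r$

$$\sup_{\|h\|=r}\|F''(s+h)-F''(s)\|\ge(2+\alpha)(1+\alpha)r^\alpha .$$

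Hence $F$ is nowhere three times differentiable, and Corollary 2.5 does not extend to Hilbert spaces. By (10), (C₄) with $\theta=1$ fails near each $s\ne0$. For $p=2$, the exponent of Theorem 2.6 is attained at every point.

**Example 3.4** Let $\phi\in C^1(\mathbb R)$ and $F(x)=(x_2+\phi(x_1),\,x_1)^T$. Then

$$F'(x)^{-1}=\begin{bmatrix}0&1\\1&-\phi'(x_1)\end{bmatrix}.$$

The first substep of (2) finds $s_1$ exactly, and the second finds $s_2$. Thus $\Phi_a(x,s)=s$ for every $\phi$. The derivative is symmetric but indefinite, so positivity cannot be dropped from Theorems 2.2 and 2.6. Interchanging the two equations leaves the method unchanged and, for $|\phi'|<2$, gives a derivative with positive definite symmetric part. So self-adjointness cannot be dropped either.

**Example 3.5** Near $0$, let $F(t)=t$ for $t\le0$ and $F(t)=t-t^2$ for $t>0$. The derivative is Lipschitz, and $\nu_1=1$ at $s=0$. A Newton step sends a small $t>0$ to $-t^2/(1-2t)<0$, and it sends any $t\le0$ to $0$. A predictor made of two full Newton steps is therefore exact. Thus Theorem 2.2 cannot hold for all the predictors allowed in [1].
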